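# A Lower Bound for Every Error Estimate of the Multiclass k-Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $L_n$ be the probability of error of the $k$-nearest neighbor rule, given a sample of size $n$ in $\mathbb R^d$ with $M$ classes. Devroye and Wagner found estimates with $P\{|\hat L_n-L_n|\ge\epsilon\}\le Ae^{-Bn}$ for all distributions, where $B$ decreases with $k$ and $d$ but does not involve $M$. We show that no estimate has a positive exponent free of all three parameters. For $M\ge3$, $\epsilon\le1/40$, large $k$, and $d\ge(\log k)^4$, every estimate has $B\le C(\epsilon^2/M+(\log\log k)^2/\log k)$, where $C$ is an absolute constant. The proof makes the plurality vote decode a random code. An accompanying estimate shows that, for fixed $\epsilon\le1/40$, the best exponent uniform in $k$ and $d$ has exact order $1/M$.

## I. INTRODUCTION

Let $X$ be an observation in $\mathbb R^d$ with an unknown state $\theta\in\{1,\dots,M\}$, and let the data $(X_1,\theta_1),\dots,(X_n,\theta_n)$ be independent copies of $(X,\theta)$. A *$k$-local rule* forms its decision $\hat\theta$ from $X$ and the $k$ pairs whose observations are nearest to $X$. The *$k$-nearest neighbor rule* takes a plurality vote among these pairs. We use the conventions of Devroye and Wagner [1]. Distance ties are settled by independent uniform variables $Z,Z_1,\dots,Z_n$ attached to the observations, and a tied vote goes to the tied state that has the nearest observation. The $Z_i$ count as part of the data.

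The quantity to be estimated is
$$L_n=P\{\hat\theta\ne\theta\mid\text{data}\}.$$
An *estimate* $\hat L_n$ is any measurable function of the data and of independent randomization. It may depend on $n,k,d,M$, and the accuracy $\epsilon$, but not on the distribution.

An independent test sample of size $m$ would give, by Hoeffding's inequality [2], a deviation probability of at most
$$2e^{-2m\epsilon^2}.\tag{1}$$
Without a test sample, it is shown in [1] that the deleted (leave-one-out) estimate of a $k$-local rule satisfies
$$P\{|L_n^D-L_n|\ge\epsilon\}\le2e^{-n\epsilon^2/18}+6\exp\left(-\frac{n\epsilon^3}{108k(\gamma_d+2)}\right),\tag{2}$$
where $\gamma_d\le3^d-1$ is a geometric constant. A similar bound is given there for the holdout estimate. Neither involves $M$. It is natural to ask whether a better estimate could remove $k$ and $d$ as well, so that the data would be worth a fixed fraction of a test sample of the same size.

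The mean-square bound of Rogers and Wagner [3] and the later exponential inequalities in [4, ch. 24] and [5] all deteriorate with $k$. Bax, Weng, and Tian [6] remove the dimension, obtaining for two classes an exponential bound with range $O(\sqrt{(k+\log n)/n})$. The lower bounds in [1], [5], and [7] concern holdout and cross-validation estimates, and leave open what other estimates can do.

The closest lower bound for arbitrary estimates is that of Gastpar, Nachum, Shafer, and Weinberger [8]. They show that a rule which learns a suitable family of linear functions over a finite field can have an error that is impossible to estimate. We borrow their idea of confusing a distribution that the rule has learned with one that it has merely fitted. Yi and You [9] obtain mean-square minimax rates for a related problem, the mass covered by neighborhoods selected by a sample.

We know of no published result that excludes, for the $k$-nearest neighbor rule, an exponent depending on $\epsilon$ alone. Our main theorem excludes it. The difficulty is that the rule is prescribed, so any decoding must be performed by Euclidean distances and an unweighted vote.

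## II. RESULTS

Logarithms are natural. The letter $C$ denotes a positive absolute constant whose value may change, and $\ell_0$ is a sufficiently large absolute constant.

*Theorem 1:* Let $\ell\ge\ell_0$ be an integer, and suppose that
$$M\ge3,\quad 0<\epsilon\le1/40,\quad k\ge\ell^{130\ell},\quad d\ge61\ell^4,\quad n\ge k\ell.$$
For every estimate $\hat L_n$ of the error of the $k$-nearest neighbor rule, there is a distribution for which
$$P\{|\hat L_n-L_n|\ge\epsilon\}\ge\exp\left[-Cn\left(\frac{\epsilon^2}{M}+\frac{\log\ell}{\ell}\right)\right].\tag{3}$$
The distribution has finite support, and $\theta$ is a function of $X$.

In particular, for large $k$, $d\ge(\log k)^4$, and $n\ge k\log k$, we may take $\ell=\lfloor\log k/(130\log\log k)\rfloor$. The bound becomes
$$\exp\left[-Cn\left(\frac{\epsilon^2}{M}+\frac{(\log\log k)^2}{\log k}\right)\right].$$
Thus, once $k$ and $d$ are large in terms of $M$ and $\epsilon$, the data are worth at most $Cn/M$ test observations in the sense of (1). The dimension stays fixed as $n$ grows, whereas the holdout example in [1] uses $d=2n$.

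The mechanism can be seen in a small case.

*Example:* Put $\nu(i)$ observations at each point $i$ of the grid $\{1,\dots,m\}^R$, and suppose that each axis-parallel line contains exactly $b$ observations. The Hamming ball of radius one about $i$ then contains
$$Rb-(R-1)\nu(i)$$
observations. Each observation is counted once, yet those at the center act with weight $-(R-1)$. Larger balls produce weights exponential in $R$. With such weights, a single count can describe an entire small sample. For large $m$ there are far fewer lines than points, so fixing the line totals costs little in the exponent.

If the local rule may be chosen freely, a simpler argument gives a stronger dependence on $k$.

*Theorem 2:* For each $k\ge\ell_0$ there is a $k$-local rule, with $d=1$ and $M=2$, such that for every $n\ge k$ and every estimate, some distribution gives
$$P\{|\hat L_n-L_n|\ge1/16\}\ge\exp(-Cn\log k/k).\tag{4}$$

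For general local rules and fixed $\epsilon\le1/16$, the factor $1/k$ in (2) therefore cannot be improved by more than a logarithm, whatever estimate is used.

The last theorem is included to show that the power of $M$ in (3) is correct.

*Theorem 3:* For the $k$-nearest neighbor rule with any $d$, $M\ge2$, $k\le n$, and $0<\epsilon\le1$, there is an estimate such that, for all distributions,
$$P\{|\hat L_n-L_n|\ge\epsilon\}\le CM\exp\left(-\frac{n\epsilon^{11}}{CM}\right).\tag{5}$$

Let $B(M,\epsilon)$ be the supremum of the numbers $B$ with the following property. For each $k$ and $d$, there are estimates for the $k$-nearest neighbor rule and a finite $A$ such that $P\{|\hat L_n-L_n|\ge\epsilon\}\le Ae^{-Bn}$ for all distributions and all $n\ge k$. The constant $A$ may depend on $k,d,M$, and $\epsilon$. Letting $n$ and then $\ell$ tend to infinity in (3), and using (5), gives the following.

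*Corollary:* For $M\ge3$ and $0<\epsilon\le1/40$,
$$\frac{\epsilon^{11}}{CM}\le B(M,\epsilon)\le\frac{C\epsilon^2}{M}.$$

We have not determined the correct power of $\epsilon$, or the correct dependence on $k$ when $M$ is unrestricted. The constants in Theorem 1 are large, and the estimate in Theorem 3 takes exponential time to compute.

## III. PROOFS

Fix $\ell\ge\ell_0$, an integer $1\le q\le\ell/(3\log\ell)$, and $0<\delta\le1$. Let $\mathcal U$ be a set of $q\lceil2\ell/q\rceil$ *positions*, divided equally among the *colors* $1,\dots,q$. Thus $2\ell\le|\mathcal U|\le3\ell$.

A *type* is a pair $t=(u,b)$ in $\mathcal T=\mathcal U\times\{-1,1\}$, and it has the color of $u$. A *word* is a map $h:\mathcal U\to\{-1,1\}$. Write $\mu_h$ for the uniform distribution on the types $(u,h(u))$, and $\Delta(g,h)$ for the fraction of positions at which two words differ.

The first lemma uses random coding with a threshold decoder [10].

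*Lemma 1:* There are two laws $P_0,P_1$ for a word $h$ and a sample $S\in\mathcal T^\ell$, under each of which $S$ has conditional law $\mu_h^\ell$ given $h$. There are also a set $\mathcal G\subseteq\mathcal T^\ell$ of *good* samples, and a word $g_s$ and a number $a_s$ for each $s\in\mathcal G$, with the following properties.

a) No color occurs more than $2\ell/q$ times in a good sample.

b) If good samples $s,s'$ have the same count of each type, except possibly for the types of one color, then $g_s=g_{s'}$.

c) If $\omega(s)$ is the smaller of
$$P_0\{S=s,\ \Delta(g_s,h)\ge a_s+\delta/4\}\quad\text{and}\quad P_1\{S=s,\ \Delta(g_s,h)\le a_s\},$$
then
$$\sum_{s\in\mathcal G}\omega(s)\ge\ell^{-5}e^{-\ell\delta^2/q}.\tag{6}$$

*Proof:* Draw a uniform word $g$. Let $h(u)=g(u)$ with probability $(1+\delta)/2$, independently over $u$, and draw $S$ from $\mu_h^\ell$. Let $A$ be the set of sampled positions, $A_c$ its part of color $c$, and $N_c$ the number of draws of color $c$. For $A'\subseteq A$ put
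$$\Lambda_g(A')=\prod_{u\in A'}(1+\delta g(u)h(u)).$$
This is a function of $g$ and $S$. Since $N_c$ is binomial,
$$P\{N_c>2\ell/q\}\le4^{-\ell/q}E2^{N_c}\le(e/4)^{\ell/q}\le\frac1{4q}$$
and
$$E\Lambda_g(A_c)\le E(1+\delta^2)^{N_c}\le e^{\ell\delta^2/q}.$$
Set $\Gamma=4qe^{\ell\delta^2/q}$. With probability at least $1/2$, both $N_c\le2\ell/q$ and $\Lambda_g(A_c)\le\Gamma$ hold for every $c$. The variable $\Lambda_g(A)$ is almost surely positive and has at most $(\ell+1)^2$ values. Hence, for some $\tau>0$, the event
$$\Lambda_g(A)=\tau,\qquad N_c\le2\ell/q\ \text{ and }\ \Lambda_g(A_c)\le\Gamma\ \text{ for all }c\tag{7}$$
has probability at least $1/(2(\ell+1)^2)$. On this event, $\Lambda_g(A\setminus A_c)\ge\tau/\Gamma$ for every $c$.

Now let $R=\lceil\tau/(2q\Gamma)\rceil$, and generate $g$ as $g_J$, where $g_1,\dots,g_R$ are independent uniform words and $J$ is a uniform index. Given $(J,g_J,h,S)$, each $\Lambda_{g_j}(A\setminus A_c)$ with $j\ne J$ has mean one. By Markov's inequality,
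$$\Lambda_{g_j}(A\setminus A_c)<\tau/\Gamma\quad\text{for all }j\ne J\text{ and all }c\tag{8}$$
has conditional probability at least $1-(R-1)q\Gamma/\tau\ge1/2$. Fix $g_1,\dots,g_R$ so that (7) and (8) hold together with probability at least $1/(4(\ell+1)^2)$. This defines $P_1$. Under $P_0$, let $h$ be uniform.

Call $s$ good if (7) and (8) hold for $S=s$ and some value $J=j(s)$, and put $g_s=g_{j(s)}$. For each $c$, the index $j(s)$ is the unique $j$ with $\Lambda_{g_j}(A\setminus A_c)\ge\tau/\Gamma$. This proves b), and a) is part of (7). For good $s$,
$$P_1\{S=s,\ J=j(s)\}=\frac\tau R\,P_0\{S=s\}\le2q\Gamma\,P_0\{S=s\}.\tag{9}$$

Let $a_s$ be the mean of $\Delta(g_s,h)$ under $P_1$, given $S=s$ and $J=j(s)$. At least half of the positions are unsampled. Under this conditioning, $h$ agrees with $g_s$ at those positions independently with probability $(1+\delta)/2$. Under $P_0$, given $S=s$, the corresponding probability is $1/2$, so the conditional mean of $\Delta(g_s,h)$ is at least $a_s+\delta/4$.

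A binomial $(m,p)$ variable with $p>1/m$ is at least its mean with probability at least $1/4$ [11]. Apply this to the agreements under $P_1$ and to the disagreements under $P_0$. With (9), it gives
$$\sum_{s\in\mathcal G}\omega(s)\ge\frac14\cdot\frac1{2q\Gamma}\cdot\frac1{4(\ell+1)^2}=\frac{e^{-\ell\delta^2/q}}{128q^2(\ell+1)^2},$$
which implies (6). ∎

A *layout* is a finite set of *sites*, each with a location and a state. It consists of $J$ *clusters*, each having one site for every type, and of some *auxiliary* sites. The clusters and the individual auxiliary sites are called *cells*. Each cell has a positive integer *quota*. Clusters have quota $\ell$, and the quotas add up to $n$.

Words $h_1,\dots,h_J$ determine a distribution on a layout. Choose a cell with probability equal to its quota divided by $n$ and, if the cell is cluster $i$, choose a type from $\mu_{h_i}$.

*Lemma 2:* Let $\mathcal E\subseteq\mathcal G^J$. Suppose that whenever the data meet every quota exactly and the cluster samples $(s_1,\dots,s_J)$ belong to $\mathcal E$, the rule is correct at site $(u,b)$ of cluster $i$ if and only if $b=g_{s_i}(u)$. If $\epsilon\le\delta J\ell/(8n)$, then for every estimate some choice of words gives
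$$P\{|\hat L_n-L_n|\ge\epsilon\}\ge\frac p2\sum_{\mathcal E}\prod_{i=1}^J\omega(s_i),\qquad p=\prod_{\text{cells}}\frac1{e\sqrt{\text{quota}}}.\tag{10}$$

*Proof:* Consider two experiments. The words are drawn independently from $P_0$ in the first and from $P_1$ in the second. The sequence of cells visited, the $Z_i$, and the randomization of the estimate have the same law in both, and are independent of the words.

Cell counts have the law of independent Poisson variables, with the quotas as means, conditioned on their sum. Since $e^{-a}a^a/a!\ge1/(e\sqrt a)$ for integers $a\ge1$, all quotas are met with probability at least $p$.

Condition on such a sequence of cells, on the $Z_i$, and on the randomization. The pairs $(h_i,S_i)$ are then independent, with law $P_0$ or $P_1$. Each $(s_1,\dots,s_J)\in\mathcal E$ determines $\hat L_n$, and
$$L_n=L'+\frac\ell n\sum_i\Delta(g_{s_i},h_i),$$
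where the contribution $L'$ of the auxiliary sites does not depend on the words.

Put $\alpha=L'+(\ell/n)\sum_i a_{s_i}$. In the first experiment, these samples occur together with $L_n\ge\alpha+2\epsilon$ with probability at least $\prod_i\omega(s_i)$. In the second, the same is true with $L_n\le\alpha$. The estimate errs by at least $\epsilon$ in one of the two cases. The two failure probabilities therefore add up to at least $p\sum_{\mathcal E}\prod_i\omega(s_i)$. Each is an average over choices of words, so (10) follows. ∎

For $i,i'\in\{1,\dots,m\}^{2r}$ define the weighted Hamming distance
$$\rho(i,i')=\sum_{j:\,i_j\ne i'_j}(4^r+2^{j-1}).$$
A *line* is a set obtained by fixing all coordinates but one.

*Lemma 3:* Let $r$ be even. For each integer $1\le\lambda\le2^{r-1}$ there is an integer $\beta(\lambda)$ such that, for every function $\nu$ on the grid,
$$\sum_{i':\,\rho(i,i')\le\beta(\lambda)}\nu(i')-\lambda\nu(i)$$
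is determined by $\lambda$, $i$, and the line sums of $\nu$. Every $i'$ in this sum differs from $i$ in at most $r$ coordinates.

*Proof:* Order the sets $\sigma\subseteq\{1,\dots,2r\}$ by the weight $\sum_{j\in\sigma}(4^r+2^{j-1})$. The weights are distinct, and smaller sets come first. The running sum of $(-1)^{|\sigma|}$ starts at one and moves in unit steps. After the last set of size $r$ it equals
$$\sum_{j=0}^r(-1)^j\binom{2r}{j}=\binom{2r-1}{r}\ge2^{r-1}.$$
Let $\beta(\lambda)$ be the weight at which the running sum first equals $\lambda$.

Let $\Sigma(\sigma)$ be the sum of $\nu$ over the points that agree with $i$ outside $\sigma$. Then $\Sigma(\emptyset)=\nu(i)$, and every other $\Sigma(\sigma)$ is a sum of line sums. By inclusion–exclusion, the sum of $\nu$ over the points differing from $i$ exactly on $\sigma$ is
$$\sum_{\sigma'\subseteq\sigma}(-1)^{|\sigma|-|\sigma'|}\Sigma(\sigma').$$
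The term with $\sigma'=\emptyset$ is $(-1)^{|\sigma|}\nu(i)$. Now sum over the sets $\sigma$ of weight at most $\beta(\lambda)$. ∎

*Lemma 4:* Let a finite set be divided into $Q\ge2$ groups, and let $D$ be a real symmetric matrix of rank at most $R$ indexed by that set. The set can be placed in $\mathbb R^{Q(R+1)}$ so that all distances within groups are smaller than all distances between groups, and the latter are a strictly increasing function of $D$.

*Proof:* Write $D(x,x')=\langle\phi(x),\phi(x')\rangle-\langle\psi(x),\psi(x')\rangle$, where the dimensions of $\phi$ and $\psi$ add up to at most $R$. Let $e_1,\dots,e_Q$ be the unit vectors of $\mathbb R^Q$, and put $v_a=\sqrt Q\,(e_a-Q^{-1}\sum_be_b)$. Distinct $v_a$ have inner product $-1$.

For $x$ in group $a$, set $\xi(x)=(\psi(x),\phi(x)\otimes v_a)$ and place $x$ at
$$\left(\xi(x),\ \sqrt{H^2-\|\xi(x)\|^2}\;e_a\right).$$
Squared distances between groups equal $2H^2+2D(x,x')$. Distances within groups remain bounded as $H\to\infty$. Take $H$ large. ∎

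*Proof of Theorem 1:* Put
$$q=\min\{M-2,\lfloor\ell/(3\log\ell)\rfloor\},\qquad\delta=40\epsilon,\qquad m=\ell^2,\qquad r=30\ell,$$
$$W=\ell4^rm^r,\qquad K=\lfloor k/2\rfloor-2W,\qquad Y=\left\lfloor\frac{qK}{2\ell m^{2r}}\right\rfloor,\qquad I=Ym^{2r}.$$
Since $m^{2r}=\ell^{120\ell}$ and $k\ge\ell^{130\ell}$, for large $\ell$ we have
$$26\ell W\le I,\qquad K\ge k/3>2W,\qquad Y\ge\ell.\tag{11}$$
We first build a unit with $I$ clusters, indexed by the points of $Y$ copies of the grid $\{1,\dots,m\}^{2r}$. The state of a cluster site is its color.

1\) *Describing a sample by one integer.* There are at most $\binom{7\ell}{\ell}\le2^{7\ell}$ nonnegative integer vectors $(\nu_t)_{t\in\mathcal T}$ with sum at most $\ell$. If the $\lambda_t$ are independent and uniform on $\{1,\dots,2^{14\ell}\}$, two given vectors have equal values of $\sum_t\lambda_t\nu_t$ with probability at most $2^{-14\ell}$. There are fewer than $2^{14\ell}$ pairs, so we may fix the $\lambda_t$ to make all these values distinct.

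Let $\nu_t(s)$ be the count of type $t$ in $s$, and define
$$H_t(s)=4\lambda_t\sum_{t'}\lambda_{t'}\nu_{t'}(s),$$
where $t'$ runs over the types whose color differs from that of $t$. Then $0\le H_t(s)\le W$. By Lemma 1b), for each $t$ the value $H_t(s)$ determines $g_s$ among good samples.

2\) *Obtaining that integer as a count.* For cluster samples $(s_i)\in\mathcal G^I$, record the total count of each type on each line. There are $2rI/m=60I/\ell$ lines, and at most $(\ell^3+1)^{6\ell}\le\ell^{24\ell}$ possibilities for each. Hence there are at most $\ell^{1440I}$ records. By (6), the set $\mathcal E_0$ of configurations having some one record satisfies
$$\sum_{\mathcal E_0}\prod_i\omega(s_i)\ge\left(\ell^{-1445}e^{-\ell\delta^2/q}\right)^I.\tag{12}$$
Fix this record. It determines the total number $n_c$ of cluster observations of each color $c$, and Lemma 1a) gives $n_c\le2I\ell/q\le K$.

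Call cluster sites $x=(i,t)$ and $x'=(i',t')$ *linked* if they have different colors, lie in the same copy of the grid, and satisfy $\rho(i,i')\le\beta(4\lambda_t\lambda_{t'})$. This radius is defined because $4\lambda_t\lambda_{t'}\le2^{r-1}$.

Apply Lemma 3 to the counts of each type $t'$. On $\mathcal E_0$, the number of observations at sites linked to $x$ is
$$f(x)+H_t(s_i),\tag{13}$$
where $f(x)$ is an integer that does not depend on the configuration. The linked sites lie in at most $4^rm^r$ clusters, so (13) is between $0$ and $W$. Since $\mathcal E_0$ is nonempty, $|f(x)|\le W$.

3\) *The auxiliary sites.* We add three kinds.

- For each color $c$ there is a *ballast* site with state $c$ and quota $K-n_c$, omitted if this is zero. One more ballast site has state $q+1$ and quota $K$.
- There are $2W$ numbered *filler* sites, each with state $q+2$ and quota one.
- For each type $t$ there is a *row* of $4W$ numbered sites, each with quota one.

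It remains to assign states in the rows. Let $t=(u,b)$ have color $c$, and for good $s$ put
$$j_t(s)=k-2K-W-H_t(s)\in[2W,\,3W+1].$$
Give each site in row $t$ the state $c$ or $q+1$, so that for every good $s$ the strict majority among the first $j_t(s)$ sites is $c$ if $b=g_s(u)$, and is $q+1$ otherwise.

These requirements are consistent because $j_t(s)$ determines $g_s$. They can be met because the numbers $j_t(s)$ are congruent modulo four. At those indices we can hold the vote difference at $\pm1$ if they are odd, or at $\pm2$ if they are even, and four steps suffice to change its sign.

4\) *The locations.* We want each cluster site $x=(i,t)$, of color $c$, to see the sites of the unit in this order of distance:

- first, in any order, all cluster sites of color $c$, the sites linked to $x$, the ballast sites with states $c$ and $q+1$, and the first $W-f(x)$ fillers;
- next, the sites of row $t$, strictly in their numbered order;
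- last, all remaining sites.

Use Lemma 4 with one group for the cluster sites of each color and one group for the auxiliary sites. If cluster sites $x=(i,t)$ and $x'=(i',t')$ lie in the grid copies numbered $y$ and $y'$, put
$$D(x,x')=\rho(i,i')+(\beta^*+1)(y-y')^2-\beta(4\lambda_t\lambda_{t'})-\tfrac12,$$
where $\rho$ is computed from the grid coordinates and $\beta^*=\max_\lambda\beta(\lambda)$. For an auxiliary site $z$, put
$$D(x,z)=D(z,x)=\begin{cases}j-W+f(x)-\frac12,&z\text{ is filler }j,\\ j/(12W),&z\text{ is site }j\text{ of row }t,\\ -1,&z\text{ is a ballast site with state }c\text{ or }q+1,\\ 1,&\text{otherwise.}\end{cases}$$
Let $D$ vanish between auxiliary sites. Outside the group of $x$, the three parts of the desired order correspond to $D<0$, $0<D\le1/3$, and $D\ge1/2$. Lemma 4 therefore produces that order.

The cluster block of $D$ has rank at most $2rm+3+6\ell$. Each of the two off-diagonal blocks has rank at most $6\ell+1$, since each function $x\mapsto D(x,z)$ is a linear combination of $f$ and the indicators of the types. Thus $D$ has rank at most $60\ell^3+18\ell+5$, and dimension $61\ell^4$ suffices. All the required comparisons are strict, so a small perturbation makes the locations distinct.

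5\) *The vote.* Suppose that the quotas are met and $(s_i)\in\mathcal E_0$. By (13), the number of observations that $x$ sees before row $t$ is
$$K+K+\bigl(f(x)+H_t(s_i)\bigr)+\bigl(W-f(x)\bigr)=k-j_t(s_i).$$
Exactly $K$ of these have state $c$, exactly $K$ have state $q+1$, and at most $2W<K$ have other states. The remaining neighbors are the first $j_t(s_i)$ sites of row $t$, and they decide the vote. No tie affects the outcome. Consequently the rule is correct at $x$ if and only if $b=g_{s_i}(u)$.

6\) *The probability.* The number of filler and row sites is at most $26\ell W\le I$. Hence the sum $N$ of the quotas in a unit satisfies
$$(q+1)K\le N\le(q+1)K+I\le\frac{n}{2\log\ell}.$$
Form a layout from $\lfloor n/N\rfloor$ widely separated translates of the unit. Give any remaining quota to one distant auxiliary site. The layout has $J=I\lfloor n/N\rfloor$ clusters.

By (11) and the definition of $Y$,
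$$(1-1/\ell)\,qK/2\le I\ell\le qK/2.$$
Thus $I\ell/N\ge(1-1/\ell)/(4+1/\ell)$, and $1/5\le J\ell/n\le1$ for large $\ell$. Since $\delta=40\epsilon$, Lemma 2 applies with $\mathcal E$ the product of the copies of $\mathcal E_0$.

The cells consist of at most $n/\ell$ clusters, at most $n/\ell$ filler and row sites, at most $n/K$ ballast sites, and possibly the distant site. Therefore
$$\log\frac2p\le\frac n\ell\log(e\sqrt\ell)+\frac n\ell+\frac nK\log(e\sqrt k)+\log(2e\sqrt n)\le\frac{Cn\log\ell}{\ell}.$$
By (10) and (12), some distribution has failure probability at least
$$\exp\left(-\frac{n\delta^2}{q}-\frac{Cn\log\ell}{\ell}\right).$$
Finally, $1/q\le3/M+4\log\ell/\ell$ and $\delta=40\epsilon\le1$. This proves (3). ∎

*Proof of Theorem 2:* Use Lemma 1 with $\ell=k$, $q=\lfloor k/(3\log k)\rfloor$, and $\delta=1$. Then $\sum_s\omega(s)\ge k^{-9}$. Choose an injection $\iota:\mathcal T\to[0,1)$, and place site $t$ of cluster $i$ at $3i+\iota(t)$, for $1\le i\le J=\lfloor n/k\rfloor$. Put any remaining quota at $-3$. Every site has state 1.

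The rule reads types from fractional parts. It decides 1 if the query has a type $(u,b)$, the types of its $k$ neighbors are a rearrangement of a good sample $s$, and $b=g_s(u)$. Otherwise it decides 2. The rule is well defined by Lemma 1b), and it does not depend on $n$.

When the quotas are met, the neighbors of a cluster site are exactly the observations in its cluster. Since $Jk/n\ge1/2$, Lemma 2 applies with $\mathcal E=\mathcal G^J$ and $\epsilon=1/16$. It gives the lower bound $\frac12(e\sqrt k)^{-J-1}k^{-9J}$, which implies (4). ∎

The remaining proofs do not use the constructions above, and we reuse their letters. Let $S=(Y_1,\dots,Y_N)$ be an independent sample from a law $\mu$ on a Euclidean space, and let $w$ be a known real measurable function. For a finite sequence $T$ of points, put
$$F_T(x)=\sum_{y\in T}w(x,y).$$
Assume that $F_T(x)\ne0$ for all $x$ and all $T$ of length $N$, and write $F=F_S$.

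Fix an integer $1\le v\le N$, and put $m=\lfloor N/v\rfloor$ and $\beta=64/\sqrt v$. Given $S$, call two sequences $T,T'$ of length $m$ *close* if
$$\mu\{x:6|F_T(x)-F_{T'}(x)|\ge|F(x)|\}\le\beta.$$
Let $\pi(S)$ be the conditional probability that a uniformly chosen subsample of $S$ of size $m$ is close to an independent sample from $\mu^m$.

The next proof conditions on the bad event and uses relative entropy, as in Marton [12]. Its use of blocks and random signs follows Peres [13].

*Lemma 5:* For $a>0$,
$$P\{\pi(S)\le e^{-a}\}\le2\exp(-a/(4v^3)).$$

*Proof:* Suppose the event has probability $e^{-\kappa}>0$. Throughout this proof, let $S$ have the law $Q$ obtained by conditioning on it. This law is exchangeable, and its relative entropy with respect to $\mu^N$ is $\kappa$.

Split $S$ into blocks $T_1,\dots,T_v$ of length $m$ and a remainder $T_0$. Write $S_{-j}$ for the sample without $T_j$, and put $t=v^3$. Given $S$, do the following independently for $j=1,\dots,v$. Draw a list $H_j$ of $t$ independent copies from the conditional law of $S_{-j}$ given $T_j$. Then draw $T_j'$ and $T_j''$ independently from the conditional law of $T_j$ given $H_j$.

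Fix $x$, omit it from the notation, and consider the event
$$6|F_{T_j}-F_{T_j''}|\ge|F_{T_0}+F_{T_1}+\dots+F_{T_v}|.\tag{14}$$
Replace $T_l$ by $T_l'$ in (14), successively for $l=1,\dots,v$. We claim that each replacement changes its probability by at most $6/\sqrt t$.

At step $l$, whether or not $l=j$, the indicator of the event is a difference of two indicators of the form $\{\eta\le g(T_l,T_l'')\}$ or $\{\eta<g(T_l,T_l'')\}$. Here $\eta$ is a real function of $S_{-l}$ and the primed blocks with indices other than $l$. It is thus generated from $S_{-l}$ by independent randomization, and given $T_l$ it is independent of $(T_l',T_l'')$. If $\Phi$ is its conditional distribution function given $T_l$, the probabilities to be compared are
$$E\Phi(g(T_l,T_l''))\quad\text{and}\quad E\Phi(g(T_l',T_l'')),\tag{15}$$
with left limits in the case of strict inequality.

Generate a value of $\eta$ from each member of $H_l$ in the same way, and let $\hat\Phi$ be the empirical distribution function of these $t$ values. Massart's inequality [14] gives $P\{\sup|\hat\Phi-\Phi|>z\mid T_l\}\le2e^{-2tz^2}$, so that $E\sup|\hat\Phi-\Phi|\le3/(2\sqrt t)$. The triples $(\hat\Phi,T_l,T_l'')$ and $(\hat\Phi,T_l',T_l'')$ have the same law. Hence the two numbers in (15) differ by at most $3/\sqrt t$, which proves the claim.

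Given $S$ and the lists, the pairs $(T_l',T_l'')$ are independent and each is exchangeable. We may therefore interchange the members of each pair by a fair coin. Conditionally on everything but the coins, the fully replaced event has the form
$$\Bigl|b+\sum_{l=1}^v\sigma_ld_l\Bigr|\le12d_j,\qquad d_l=\tfrac12|F_{T_l'}-F_{T_l''}|,$$
with independent uniform signs $\sigma_l$. If $d_j=0$ it is impossible, because a sum over $N$ points never vanishes.

Otherwise, let $r_j$ be the number of indices $l$ with $d_l\ge d_j$. Erdős's inequality [15] states that a randomly signed sum of $r$ numbers, each at least $d_j$, lies in a given open interval of length $2d_j$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. The event therefore has probability at most $13/\sqrt{r_j}$. Also $\sum_jr_j^{-1/2}\le2\sqrt v$. It follows that the probability of (14), averaged over $j$, is at most
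$$26/\sqrt v+6v/\sqrt t=\beta/2.$$
Integrate over $x$ and use Markov's inequality. For some $j$, the blocks $T_j$ and $T_j''$ are close with probability at least $1/2$.

If $(S,T_j'')$ had law $Q\times\mu^m$ instead, the probability of closeness would be $E_Q\pi(S)\le e^{-a}$, by exchangeability. Write $\mathrm{KL}$ for relative entropy and $\mathrm I$ for mutual information. Data processing gives
$$\begin{aligned}\frac a2-\log2&\le\mathrm{KL}(P_{S,T_j''}\,\|\,Q\times\mu^m)\\&=\mathrm I(S;T_j'')+\mathrm{KL}(P_{T_j}\,\|\,\mu^m)\\&\le\mathrm I(T_j;H_j)+\kappa\\&\le t\,\mathrm I(T_j;S_{-j})+\kappa\le(t+1)\kappa.\end{aligned}$$
The last line uses the conditional independence of the members of $H_j$, and then the fact that $\mu^N$ is a product law. Solving for $\kappa$ proves the lemma. ∎

*Lemma 6:* Let $0<\epsilon\le1$ and $v=\lceil(832/\epsilon)^2\rceil$. There is an estimate of $\mu\{F>0\}$, not depending on $\mu$, whose error exceeds $\epsilon$ with probability at most $16\exp(-50N/v^5)$.

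*Proof:* We may assume $N\ge2v$, since otherwise the bound exceeds one. Put $a=\beta^2m/10$. Then $a\ge200N/v^2$ and $13\beta\le\epsilon$.

Draw $\lceil e^{5a}\rceil$ independent quadruples $(A_1,B_1,A_2,B_2)$ of independent uniform $m$-element index sets, and identify each set with its subsample. For each quadruple and $j=1,2$, let $E_j$ consist of the indices in $A_j$ that belong to none of the other three sets. Define
$$D_j=F_{B_j}-F_{A_j},\qquad R_j=\{x:|F(x)+D_j(x)|\le2|D_{3-j}(x)|\}.$$
Accept the quadruple if, for both $j$, $|E_j|\ge m/2$ and at most a fraction $5\beta$ of the points indexed by $E_j$ lie in $R_j$. For the first accepted quadruple, report the fraction of the points indexed by $E_1$ at which $F+D_1>0$. If none is accepted, report zero.

The functions $F+D_j$ and $D_{3-j}$ do not depend on the points indexed by $E_j$. Apply Hoeffding's inequality to each quadruple with $|E_1|,|E_2|\ge m/2$. Except on an event of probability $6\lceil e^{5a}\rceil e^{-10a}\le12e^{-5a}$, the three frequencies of every such quadruple are within $\beta$ of the corresponding $\mu$-measures. Call this the accurate case.

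In the accurate case, an accepted quadruple has $\mu(R_1\cup R_2)\le12\beta$. Outside this union,
$$2\max_j|D_j|<|F|+\max_j|D_j|,$$
so $F+D_1$ and $F$ have the same sign. The reported value is then within $13\beta$ of $\mu\{F>0\}$.

It remains to show that some quadruple is accepted. Suppose $\pi(S)>e^{-a}$. By Jensen's inequality, all four subsamples are close to one common independent sample with probability at least $e^{-4a}$. When they are, $|D_1|,|D_2|<|F|/3$ outside a set of measure at most $4\beta$, and so $\mu(R_j)\le4\beta$ for both $j$. Moreover,
$$P\{|E_j|<m/2\}\le2^m(3/v)^{m/2}\le e^{-m}.$$
Thus a quadruple has $\mu(R_j)\le4\beta$ and $|E_j|\ge m/2$ for both $j$ with probability at least $e^{-4a}-2e^{-m}\ge e^{-4a}/2$. Such a quadruple is accepted in the accurate case. The probability that none is drawn is at most $\exp(-e^a/2)\le2e^{-a}$.

By Lemma 5, the total failure probability is at most $12e^{-5a}+2e^{-a}+2e^{-a/(4v^3)}$, which gives the stated bound. ∎

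*Proof of Theorem 3:* Write $1-L_n=\sum_cp_cr_c$, where $p_c=P\{\theta=c\}$ and $r_c=P\{\hat\theta=c\mid\theta=c,\text{ data}\}$. Fix a state $c$ that occurs $N\ge1$ times in the data. Condition on all the states and on the pairs $(X_i,Z_i)$ with $\theta_i\ne c$. The other $N$ pairs form an independent sample from the law $\mu$ of $(X,Z)$ given $\theta=c$.

For a given query, list the observations of the other states in order of nearness as $O_1,O_2,\dots$. Ties remaining after the use of $Z$ affect only a null set of queries. Let $b(i)$ be the largest frequency of a state among the first $i$ of them, using the whole list if it is shorter, with $b(0)=0$. Let $j$ be the least integer in $[1,k]$ with $j\ge b(k-j)$.

If $a$ of the $k$ neighbors have state $c$, then $c$ wins when $a>j$ and loses when $a<j$. When $a=j$, it loses exactly on the following event $\mathcal N$. If $j>b(k-j)$, then $\mathcal N$ is empty. Otherwise, let $O^*$ be the nearest of $O_1,\dots,O_{k-j}$ whose state occurs $j$ times among them, and let $\mathcal N$ be the event that no observation of state $c$ is nearer than $O^*$. Thus
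$$r_c=\mu\{a\ge j\}-\mu(\{a\ge j\}\cap\mathcal N)+\mu(\{a\ge j+1\}\cap\mathcal N).\tag{16}$$

For $1\le i\le k$, let $N_1$ count the observations of state $c$ nearer than $O_{k-i+1}$, counting all of them if that point does not exist. Let $N_2$ count those nearer than $O^*$. The events $\{a\ge i\}$ and $\{a\ge i\}\cap\mathcal N$ are, respectively,
$$\{N_1-i+\tfrac12>0\}\quad\text{and}\quad\{N_1-nN_2-i+\tfrac12>0\}.$$
At a query where an event is empty by definition, use the constant $-1/2$ instead. Each expression is a sum over the $N$ observations, with its constant divided equally among the terms. The summands are known under our conditioning, and the sum is never zero. Lemma 6, with accuracy $\epsilon/12$, therefore applies to each term of (16). It yields an estimate $\hat r_c$, truncated to $[0,1]$, whose error exceeds $\epsilon/4$ with conditional probability at most $48\exp(-N\epsilon^{10}/C)$.

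Use this estimate for the states that occur at least $\epsilon n/(4M)$ times. Put $\hat r_c=0$ for the others, whose total relative frequency is at most $\epsilon/4$. With $\hat p_c$ the relative frequency of state $c$, set
$$\hat L_n=1-\sum_c\hat p_c\hat r_c.$$
Hoeffding's inequality, applied to each set of states, gives
$$P\Bigl\{\sum_c|\hat p_c-p_c|>\epsilon/4\Bigr\}\le\min\{1,\,2^Me^{-n\epsilon^2/32}\}\le2e^{-n\epsilon^2/(32M)}.$$
Outside this event and the failure events of the $\hat r_c$, we have $|\hat L_n-L_n|\le3\epsilon/4$. Adding the probabilities proves (5). ∎
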